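# The exact eigenvalue region for the Gauss–Seidel matrices of Nekrasov M-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounds of Li, Pei, Gao and Li for the inverse of a Nekrasov matrix $A$ use the fact that the Gauss–Seidel matrix of its comparison matrix has a zero first column. We ask what else distinguishes this matrix from an arbitrary nonnegative one. For every order $n\ge4$ and $0<\eta<1$, we determine exactly which numbers are its eigenvalues when $\max_{i\ne1}h_i(A)/|a_{ii}|\le\eta$. After division by $\eta$, the region has the same description as the Karpelevič region of order $n-1$, with the exponent $\lfloor (n-1)/q\rfloor$ replaced by $\lfloor n/(q+1)\rfloor$, and it is strictly smaller. Explicit matrices attain its boundary.

## 1. Introduction

Let $A=[a_{ij}]\in\mathbb C^{n,n}$, and write $A=D-L-U$ with $D$ diagonal, $L$ strictly lower triangular and $U$ strictly upper triangular. The comparison matrix of $A$ is $\langle A\rangle=|D|-|L|-|U|$, and $A$ is an $H$-matrix when $\langle A\rangle$ is a nonsingular $M$-matrix. The following subclass of the $H$-matrices arises in the study of the Gauss–Seidel method.

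**Definition 1.** $A$ is a *Nekrasov matrix* if $|a_{ii}|>h_i(A)$ for all $i$, where
$$h_i(A)=\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}h_j(A)+\sum_{j>i}|a_{ij}|.$$

Let $E$ be the identity matrix, and put
$$G(A)=(|D|-|L|)^{-1}|U|,\qquad \eta(A)=\max_{i\ne1}\frac{h_i(A)}{|a_{ii}|}.$$
Thus $G(A)$ is the Gauss–Seidel matrix of $\langle A\rangle$. Its row sums are the numbers $h_i(A)/|a_{ii}|$ [12]. Cvetković et al. [1] bounded $\|A^{-1}\|_\infty$ by applying Varah's bound [14] to $C=E-G(A)$. Li, Pei, Gao and Li noticed that the first column of $G(A)$ is zero, rescaled that column of $C$, and obtained the following.

**Theorem 1** [11]. *Let $A$ be a Nekrasov matrix with $h_1(A)/|a_{11}|>\eta(A)$. Then*
$$\|A^{-1}\|_\infty\le\|(|D|-|L|)^{-1}\|_\infty\,\frac{1+h_1(A)/|a_{11}|-\eta(A)}{1-\eta(A)}.$$

Other refinements of the norm bound are known, notably that of Kolotilina [10]. We follow the observation itself in another direction. Deleting the first row and column of $G(A)$ leaves a nonnegative matrix of order $n-1$ with row sums at most $\eta(A)$. Can it behave like any such matrix, or does it have further structure that no diagonal scaling removes? In particular, which numbers are eigenvalues of $G(A)$, and hence of $C$?

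For arbitrary nonnegative matrices the answer is classical. Let $\Theta_M$, $M\ge3$, be the set of eigenvalues of nonnegative matrices of order $M$ with row sums at most one. Call $\theta\in[0,2\pi)$ a *Farey direction of order $M$* if $\theta/2\pi$ is a fraction with denominator at most $M$. Any other $\theta/2\pi$ lies between two consecutive such fractions. We label them $p/q$ and $r/s$, in lowest terms, so that $q<s$. Put $\varphi=|q\theta-2\pi p|$ and $\psi=|s\theta-2\pi r|$, and consider
$$\rho^{q}\sin\frac{\psi}{d}+\rho^{s/d}\sin\varphi\le\sin\Big(\varphi+\frac{\psi}{d}\Big).\tag{1}$$

**Theorem 2** (Karpelevič [6]; see [4], and [9] for the polar form). *Let $\rho\ge0$. If $\theta$ is a Farey direction of order $M$, then $\rho e^{\mathrm i\theta}\in\Theta_M$ if and only if $\rho\le1$. Otherwise $\rho e^{\mathrm i\theta}\in\Theta_M$ if and only if (1) holds with $d=\lfloor M/q\rfloor$.*

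Hence the eigenvalues of $G(A)$ lie in $\eta(A)\Theta_{n-1}$. We know of no smaller region in the literature that is valid for all Nekrasov matrices. Exact regions are known for some other classes, such as Leslie matrices [8], and Schneider [13] related the cyclic index of an iteration matrix to the cycles of the original matrix.

In this paper we find the exact region for $G(A)$ when $n\ge4$ (Theorem 6). It is strictly smaller than the one given by Theorem 2. The result concerns eigenvalues; we give no new bound for $\|A^{-1}\|_\infty$.

The method owes much to the classical case. Invariant polygons and the averaging of their angles go back to Dmitriev and Dynkin [2]. The deformation in Lemma 12 is modelled on the projective deformation in Karpelevič's theorem, as presented by Verbeken and Ginis [15]. A proof of that theorem by cycles on a torus is given in [16], and we claim no novelty for the torus picture itself. Our system of segments is a T-graph in the sense of [7], and our extremal matrices adapt the realizations of Karpelevič arcs in [5]. The new difficulty is that a Gauss–Seidel sweep changes the polygon one point at a time, and that the exponent $d$ is determined by a different count.

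## 2. New region for the eigenvalues of Gauss–Seidel matrices

We begin with notation and three lemmas. From now on a *pair* $(L,U)$ consists of a nonnegative strictly lower triangular matrix and a nonnegative strictly upper triangular matrix. Its *eigenvalues* are those of $G=(E-L)^{-1}U$. A pair is *irreducible*, *stochastic* or *substochastic* if $L+U$ is. Let $\Gamma_n$ be the set of eigenvalues of substochastic pairs of order $n$.

The set $\Gamma_n$ is compact and symmetric about the real axis. It is star-shaped about $0$ (scale $U$), increases with $n$ (add zero rows and columns), and lies in $\Theta_{n-1}$.

In the digraph of $L+U$, call an arc $i\to j$ with $i<j$ an *ascent*. Then
$$\det(E-zG)=\det(E-L-zU)=\sum\ \prod_{\text{cycles}}\big(-\text{weight}\cdot z^{\#\text{ascents}}\big),\tag{2}$$
where the sum is over all sets of disjoint cycles. We shall often use that *a cycle with $k$ ascents has at least $k+1$ vertices*. We write $\operatorname{sp}$ for the spectral radius.

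**Lemma 3.** *If $\lambda\ne0$ is an eigenvalue of any pair of order $n$, then $\lambda/\operatorname{sp}(G)\in\Gamma_n$. For an irreducible substochastic pair, $\operatorname{sp}(G)\le1$, with equality if and only if the pair is stochastic.*

*Proof.* The determinant (2) factors over the irreducible components of $L+U$, each of which is a pair. So we may assume irreducibility. Let $Gy=\operatorname{sp}(G)y$ with $0\ne y\ge0$. Then $(L+U/\operatorname{sp}(G))y=y$, so $y>0$. The similarity by $\operatorname{diag}(y)$ makes $(L,U/\operatorname{sp}(G))$ stochastic, which proves the first assertion.

For a substochastic pair the row sums of $G$ are at most one, and for a stochastic pair they equal one. If $\operatorname{sp}(G)=1$, then $L+U$ has the eigenvalue $1$. An irreducible substochastic matrix with this eigenvalue is stochastic. ∎

**Lemma 4.** *Let $0<\eta<1$. As $A$ ranges over the Nekrasov matrices of order $n$ with $\eta(A)\le\eta$, the eigenvalues of $G(A)$ fill exactly $\eta\Gamma_n$. The same holds if $A$ ranges only over the $M$-matrices among them.*

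*Proof.* The first column of $G(A)$ is zero, so $\operatorname{sp}(G(A))\le\eta$, and Lemma 3 gives one inclusion. Conversely, let $(L,U)$ be substochastic and put $A=E-L-\eta U$. Then $G(A)=\eta G$ has row sums at most $\eta$. Hence $A$ is a Nekrasov $M$-matrix with $\eta(A)\le\eta$. ∎

Now let $n\ge4$, and let $\theta$ not be a Farey direction of order $n-1$. After conjugation we may assume
$$\frac pq<\frac\theta{2\pi}<\frac rs,\qquad q<s\le n-1.$$
Then $qr-ps=1$, $q+s\ge n$ and $s\varphi+q\psi=2\pi$. Put
$$d=\Big\lfloor\frac n{q+1}\Big\rfloor,\qquad\gamma_*=\varphi+\frac\psi d .$$
Since $s\ge3$ and $qd\ge2$, we have $\gamma_*<\pi$. For $\lambda=\rho e^{\mathrm i\theta}\neq0$, let $\zeta=\rho^{-s/d}e^{\mathrm i\psi/d}$, so that $\zeta^d=\lambda^{-s}$. Then
$$1=\frac{\rho^q\sin(\psi/d)}{\sin\gamma_*}\,\lambda^{-q}+\frac{\rho^{s/d}\sin\varphi}{\sin\gamma_*}\,\zeta.\tag{3}$$
So (1) says that $1\in\operatorname{conv}\{0,\lambda^{-q},\zeta\}$. Equality in (1) holds for exactly one $\rho$, and this $\rho$ lies in $(0,1)$.

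**Lemma 5.** *If equality holds in (1), then $\lambda\in\Gamma_n$. All roots of unity of order at most $n-1$ also lie in $\Gamma_n$.*

*Proof.* By (3), $1=\beta\lambda^{-q}+(1-\beta)\zeta$ for some $\beta\in(0,1)$. Let $n'=\max\{d(q+1),s+1\}$. Then $n'\le n$ and $1\le n'-s\le q$. On the vertices $1,\dots,n'$ take the arcs
$$i\to i+1\ \ (i<n'),\qquad n'\to n'-s,\qquad k(q+1)\to k(q+1)-q\ \ (1\le k\le d).$$
Give each arc of the last kind the weight $\beta$, and the other arc leaving the same vertex the weight $1-\beta$. All remaining arcs have weight $1$. This defines a stochastic pair.

Its cycles are $d$ disjoint cycles with $q$ ascents, and one cycle with $s$ ascents that meets them all. So (2) equals
$$(1-\beta z^q)^d-(1-\beta)^dz^s,$$
which vanishes at $z=1/\lambda$. For the last assertion, the cycle $1\to2\to\dots\to k+1\to1$ gives $1-z^k$. ∎

We can now state our main result.

**Theorem 6.** *Let $n\ge4$ and $\rho\ge0$. If $\theta$ is a Farey direction of order $n-1$, then $\rho e^{\mathrm i\theta}\in\Gamma_n$ if and only if $\rho\le1$. Otherwise $\rho e^{\mathrm i\theta}\in\Gamma_n$ if and only if (1) holds, with the neighbours $p/q$, $r/s$ of order $n-1$ and with*
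$$d=\Big\lfloor\frac n{q+1}\Big\rfloor .$$
*For $0<\eta<1$, the eigenvalues of $C=E-G(A)$, over all Nekrasov matrices $A$ of order $n$ with $\eta(A)\le\eta$, fill exactly the set $\{1-\eta\lambda:\lambda\in\Gamma_n\}$.*

By Lemmas 4 and 5, only the necessity of (1) remains to be proved. This is done in Section 3.

**Example 1.** Let $n=4$. For $0<\theta<2\pi/3$ we have $(q,s,d)=(1,3,2)$, and (1) reduces to $\rho\le1/(2+2\cos\theta)$. For $2\pi/3<\theta<\pi$ we have $(q,s,d)=(2,3,1)$, and (1) reduces to $\operatorname{Re}\lambda\ge-1/2$. Hence
$$\Gamma_4=[-1,1]\cup\{\lambda:\ \operatorname{Re}\lambda\ge-\tfrac12,\ |\lambda|+\operatorname{Re}\lambda\le\tfrac12\}.$$
Two sides of the triangle in $\Theta_3$ are replaced by a parabola with vertex $1/4$. For $n=5$ and $0<\theta<\pi/2$, condition (1) becomes $|\lambda+1|\le\sqrt2$.

**Remark 1.** By Lemma 3, Theorem 6 also locates the eigenvalues of the Gauss–Seidel matrix $G$ of any $M$-matrix with positive diagonal, singular or not: they lie in $\operatorname{sp}(G)\Gamma_n$. For $n\le3$ all these eigenvalues are real.

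## 3. The extremal eigenvalue on a ray

Keep the notation preceding Lemma 5, and let $\lambda=\rho e^{\mathrm i\theta}$ be the last point of $\Gamma_n$ on its ray. We must prove (1).

By Lemma 5, $\rho>0$. Since $\Gamma_n\subset\Theta_{n-1}$, we have $\rho<1$. Put $\kappa=-\log\rho$, and let $n_0\le n$ be the least order with $\lambda\in\Gamma_{n_0}$. Minimality of $n_0$ and Lemma 3 give:

(∗) *Every substochastic pair of order $n_0$ with the eigenvalue $\lambda$ is irreducible and stochastic.*

### 3.1. Nested polygons

Call a nonzero sequence $(x_t)_{t\in\mathbb Z}$ *admissible* if
$$x_{t+n_0}=\lambda x_t,\qquad x_t\in P_t:=\operatorname{conv}\{0,x_{t-n_0+1},\dots,x_{t-1}\}.$$
Writing $x_1,\dots,x_{n_0}$ as such convex combinations gives a substochastic pair with $x=Lx+\lambda^{-1}Ux$. The coefficient of $x_{t'}$ in $x_t$ is the weight of the arc $t\to t'$, with indices modulo $n_0$. Conversely, every eigenvector for $\lambda$ extends to an admissible sequence.

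We have $P_{t+1}\subset P_t$ and $P_{t+n_0}=\lambda P_t$. Since $\lambda$ is not real, $0$ is interior to each $P_t$. By (∗), $x_t\in\partial P_t$.

Let $V$ be the set of values of the sequence. Multiplication by $\lambda$ divides $V$ into $m\le n_0$ *orbits*. We choose the admissible sequence so that $m$ is least. For $v\in V$, let $t(v)$ be the index of its first occurrence, and put $P(v)=P_{t(v)}$.

Successive occurrences $t'<t$ of $v$ satisfy $t-t'<n_0$. Indeed, suppose not, and represent every term by vertices of its polygon. By irreducibility the index $t'$ is used, so $v$ is a vertex of some $P_k$ with $k<t$. Since $v\in P_t\subset P_k$, it is a vertex of $P_t$. It therefore occurs among $x_{t-n_0+1},\dots,x_{t-1}$, a contradiction.

The point $v$ is not a vertex of $P(v)$, so it lies inside a side $I_v$. Let $Sv$ and $Tv$ be the clockwise and counterclockwise ends of this side. Both occur before $v$, and
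$$v=\alpha_vSv+\beta_vTv,\qquad\alpha_v,\beta_v>0,\quad\alpha_v+\beta_v=1.$$
We use this representation at the first occurrence of $v$, and let each later occurrence copy the preceding one. Let $\mathcal D$ be the digraph of the resulting pair.

By (∗), the steps $S$ and $T$ connect all orbits. A closed walk of such steps that repeats no orbit, and leads from $v$ to $\lambda^{-k}v$, gives a cycle of $\mathcal D$ with $k$ ascents. Walks on disjoint sets of orbits give disjoint cycles.

Write $z\wedge w=\operatorname{Im}(\bar zw)$ and $f_v=Tv-Sv$, and let $H_v$ be the line containing $I_v$. The real linear functional $\nu_v(z)=(z\wedge f_v)/(v\wedge f_v)$ equals $1$ on $H_v$ and is at most $1$ on $P(v)$.

A *displacement* is a map $\delta:V\to\mathbb C$ with $\delta(\lambda v)=\lambda\delta(v)$. The symbol $\sum'$ denotes a sum over one representative of each orbit. Put
$$J_v(\delta)=\nu_v\big(\alpha_v\delta(Sv)+\beta_v\delta(Tv)-\delta(v)\big).$$
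If $J_v(\delta)=0$, define the real number $c_v$ by
$$\delta(v)-\alpha_v\delta(Sv)-\beta_v\delta(Tv)=c_vf_v.$$

**Lemma 7.** *There are numbers $\omega_v>0$, constant on orbits, such that the functionals $u_v=\omega_v\nu_v$ satisfy*
$$u_w=\sum_{Sv=w}\alpha_vu_v+\sum_{Tv=w}\beta_vu_v\qquad(w\in V).\tag{4}$$
*If $J_v(\delta)=0$ for all $v$, then $\sum' Q_v\le0$, where $Q_v=c_v\,u_v\big(\delta(Tv)-\delta(Sv)\big)$.*

*Proof.* For a displacement $y$, put
$$F_v(y)=\frac{(y(Tv)-y(Sv))\wedge(y(v)-y(Sv))}{Sv\wedge Tv}.$$
Then $F_v(\mathrm{id}+\delta)=J_v(\delta)+F_v(\delta)$.

No $y$ near the identity has $F_v(y)>0$ for all $v$. Otherwise each $y(v)$ would be interior to the triangle with vertices $0,y(Sv),y(Tv)$. The sequence $(y(x_t))$ would then be admissible with a non-stochastic pair, contrary to (∗).

In particular, no $\delta$ makes all $J_v(\delta)$ positive. By Gordan's theorem there is a nonzero $\omega\ge0$ with $\sum'\omega_vJ_v=0$, and this identity is (4). Evaluating (4) at $w$ shows that any real $\omega$ with $\sum'\omega_vJ_v=0$ is stationary for an irreducible Markov chain on the orbits. So $\omega$ is positive and unique up to a factor. The range of $J=(J_v)$ is therefore the hyperplane $\omega^\perp$.

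If $J(\delta)=0$, then $\omega_vF_v(\delta)=Q_v$. Suppose that $\sum'Q_v>0$. We can then choose $\delta'$ so that all the numbers $J_v(\delta')+F_v(\delta)$ equal the same positive constant. For small $\varepsilon\ne0$, all $F_v(\mathrm{id}+\varepsilon\delta+\varepsilon^2\delta')$ are positive, a contradiction. ∎

**Lemma 8.** *The maps $S,T$ are bijections of $V$, and*
$$f_{Sv}\wedge f_v>0,\qquad f_v\wedge f_{Tv}>0.\tag{5}$$
*The only point of $V$ in the relative interior of $I_v$ is $v$.*

*Proof.* Say that $v$ *uses* $w$ if $w\in\{Sv,Tv\}$. In that case $I_v\subset P(w)$. Hence $u_v(f_w)\ge0$ if $w=Sv$, and $u_v(f_w)\le0$ if $w=Tv$. Equality holds exactly when $H_v=H_w$.

Suppose that $H_v=H_w$ for every $v$ that uses $w$. Slide $w$ along $H_w$, and move its orbit accordingly. A triple $\{Sv,v,Tv\}$ containing $\lambda^kw$ lies on $\lambda^kH_w$. These lines are distinct, so no triple contains two moving points. Stop when a moving point first meets another point of one of its triples. This happens, since $w$ lies between $Sw$ and $Tw$. The result is an admissible sequence with fewer orbits, a contradiction.

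Now evaluate (4) at $f_w$. The left side is zero and some term on the right is nonzero, so both sums contain a nonzero term. Thus $S$ and $T$ are surjective on the finite set of orbits. They are therefore bijective, both on the orbits and on $V$. Each sum in (4) has one term, and (5) follows.

If $w\in V$ lies inside $I_v$, then the earlier of the lines $H_v,H_w$ supports the other segment at an interior point. So $H_v=H_w$. It remains to show that distinct points have distinct lines. Suppose that $H_v=H_w$ and $t(w)<t(v)$. Then $I_v\subset I_w$ and $Sv\ne Sw$, so $Sv$ lies inside $I_w$. This gives $H_{Sv}=H_w=H_v$, contrary to (5). ∎

**Lemma 9.** *We have $ST=TS$. Consider a ray from $0$ that meets $I_v$ and contains no point of $V$. Among the segments $I_w$ that meet this ray and have $t(w)<t(v)$, the latest is $I_{Sv}$ or $I_{Tv}$.*

*Proof.* Put $a=Sv$ and $b=Tv$. Let $\Sigma_a$ be the intersection of the open sectors spanned by $I_a$ and $I_v$, and define $\Sigma_b$ in the same way.

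*Claim: no segment $I_w$ with $t(a)<t(w)<t(v)$ meets $\Sigma_a$.*

Suppose that one does. Since $P(v)\subset P(w)\subset P(a)$, we have $a\in\partial P(w)$. By Lemma 8, $a$ is neither $Sw$ nor an interior point of $I_w$. Hence $z=Sw$ lies in $\Sigma_a$.

Among these finitely many $w$, choose one with $z$ closest in angle to $a$. The point $z$ lies on $\partial P(w)$. It is not in $P(v)$, since it would then lie inside $I_v$ and equal $v$, whereas $t(z)<t(v)$. It is interior to $P(a)$, since otherwise it would lie inside $I_a$ and equal $a$. For $w'=T^{-1}z$ we have $z\in\partial P(w')$, so $t(a)<t(w')<t(v)$. The segment $I_{w'}$ meets $\Sigma_a$, and $Sw'$ is closer to $a$ than $z$ is. This contradiction proves the claim.

The mirror statement holds for $b$. It follows that $\Sigma_a$ and $\Sigma_b$ are disjoint, that is,
$$\arg a<\arg Ta\le\arg Sb<\arg b.$$
Since $S$ and $T$ permute the orbits, the signed angles from $v$ to $TSv$ and from $v$ to $STv$ have the same sum $\sum'$. Therefore $\arg Ta=\arg Sb$ for every $v$. Together with the claim, this proves the statement about rays.

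Finally, assume by symmetry that $t(a)<t(b)$, and suppose that $z=Sb\ne Ta$. Then $z$ is interior to $P(a)$, and $z\notin P(v)$ as above. So $I_{T^{-1}z}$ contradicts the claim. ∎

### 3.2. The lattice of the configuration

Lift $S$ and $T$ to $\widetilde V=\{z:e^z\in V\}$, so that they change the imaginary part by amounts in $(-\pi,0)$ and $(0,\pi)$, respectively. The lifts commute. Put $R=S^{-1}T$.

The lifts generate a transitive group. Indeed, the lifted segments $I_{R^kv}$, $k\in\mathbb Z$, together cover all real values of the argument. By Lemma 9, two lifted segments meeting a common generic lifted ray are joined by steps $S$ and $T$.

Let $\Lambda\cong\mathbb Z^2$ be the group of translations
$$(k,l):\ z\mapsto z+k\kappa+\mathrm i(2\pi l-k\theta).$$
It acts freely on $\widetilde V$ with $m$ orbits, and commutes with $S$ and $T$. By transitivity, $\Lambda$ is a subgroup of index $m$ in the abelian group $\langle S,T\rangle$. Thus $S^m$ and $T^m$ lie in $\Lambda$. Denote their coordinates by
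$$\mathbf s=(\sigma,\sigma'),\qquad\mathbf t=(\tau,\tau').$$
These translations are $\sum'\operatorname{Log}(Sv/v)$ and $\sum'\operatorname{Log}(Tv/v)$, respectively.

The cycles of $S$ on the orbits give disjoint cycles of $\mathcal D$ with $\sigma$ ascents in all. The same holds for $T$ and $\tau$. Hence $1\le\sigma,\tau\le n-1$. The signs of the angles now give
$$\frac{\sigma'}\sigma\le\frac pq<\frac\theta{2\pi}<\frac rs\le\frac{\tau'}\tau.$$
In particular, $\langle S,T\rangle$ is free abelian of rank two. Comparing indices gives $\det(\mathbf s,\mathbf t)=m$.

The basis $g_1=(q,p)$, $g_2=(s,r)$ of $\Lambda$ lies in the cone spanned by $\mathbf s$ and $\mathbf t$. So there are integers $k_i,l_i\ge0$ with
$$g_i=S^{k_i}T^{l_i},\qquad mg_i=k_i\mathbf s+l_i\mathbf t,\qquad k_1l_2-k_2l_1=m.\tag{6}$$
In particular $k_1,l_2\ge1$. Put $N_i=k_i+l_i$. Inverting (6) gives $\mathbf t-\mathbf s=N_1g_2-N_2g_1$. Therefore
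$$\tau-\sigma=sN_1-qN_2,\qquad{\sum}'\log\Big|\frac{Tv}{Sv}\Big|=(sN_1-qN_2)\kappa,\tag{7}$$
and the mean angle subtended by a side is
$$\gamma:=\frac1m{\sum}'\arg\frac{Tv}{Sv}=\frac{N_1\psi+N_2\varphi}m.\tag{8}$$

### 3.3. Three sufficient conditions

Write the ray from $1$ through $\lambda^q$ as $\{e^{\Phi(t)+\mathrm it}:0\le t<t_0\}$. The function $\Phi(t)=\mathrm{const}-\log\cos(t-t_1)$ is strictly convex, and $\Phi(\varphi)=-q\kappa$. By (3), inequality (1) is equivalent to $\gamma_*<t_0$ together with $\Phi(\gamma_*)-\Phi(\varphi)\le s\kappa/d$. By convexity, (1) holds as soon as
$$\frac{\Phi(t)-\Phi(\varphi)}{t-\varphi}\le\frac{s\kappa}\psi\qquad\text{for some }t\in[\gamma_*,t_0).\tag{9}$$

**Lemma 10.** *If $N_2\ge m$ and $\gamma\ge\gamma_*$, then (1) holds. This is the case, in particular, if $N_2\ge m$ and $dN_1\ge m$.*

*Proof.* Since $\lambda^qSv\in P(v)$, the point $\lambda^q$ is on the origin's side of the line through $1$ and $Tv/Sv$. Equivalently, $Tv/Sv$ lies on or beyond the line through $1$ and $\lambda^q$. So $\arg(Tv/Sv)<t_0$ and
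$$\log|Tv/Sv|\ge\Phi(\arg(Tv/Sv)).$$
Jensen's inequality and (7) give $\Phi(\gamma)\le(sN_1-qN_2)\kappa/m$. As $N_2\ge m$, we obtain
$$\Phi(\gamma)-\Phi(\varphi)\le s\kappa N_1/m,\qquad\gamma-\varphi\ge\psi N_1/m.$$
This is (9) with $t=\gamma$. The last assertion follows from (8). ∎

**Lemma 11.** *If $S$ or $T$ fixes every orbit, then (1) holds.*

*Proof.* We verify the second condition of Lemma 10.

Suppose that $S$ fixes every orbit. Then $T$ permutes the orbits in one cycle, so $m$ divides $l_1$ and $l_2$. Thus $N_2\ge m$, and $N_1\ge m$ unless $l_1=0$. If $l_1=0$, then $S=g_1$, because $g_1$ is primitive in $\Lambda$. In that case $\mathcal D$ has $m$ disjoint cycles with $q$ ascents each. So $m(q+1)\le n$, that is, $m\le d$.

Suppose that $T$ fixes every orbit. In the same way $N_1\ge m$, and either $N_2\ge m$ or $T=g_2$. In the latter case $m(s+1)\le n\le q+s$, so $m=1$. ∎

**Lemma 12.** *If $\gamma\le\pi/2$, then $S$ or $T$ fixes every orbit, and so (1) holds.*

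*Proof.* Suppose that neither does. We construct a displacement that contradicts Lemma 7.

By (5), each $w$ has a positive multiple $\xi_w$ of $f_w$ with $\alpha_vu_v(\xi_w)=1$ for $v=S^{-1}w$. By (4), also $\beta_vu_v(\xi_w)=-1$ for $v=T^{-1}w$.

For a given $v$, put $a=Sv$, $b=Tv$ and $h=-u_a(f_v)>0$. Since $Sb=Ta$ lies on $H_a$, we have
$$u_a(f_b)=u_a(b-Sb)/\beta_b=-h/\beta_b.$$
Suppose that $\delta(v)=0$, $\delta(a)=\xi_a$ and $\beta_vu_v(\delta(b))=-1$. Then $J_v=0$ and $u_v(\delta(b)-\delta(a))=-1/(\alpha_v\beta_v)$. Applying $u_a$ to the definition of $c_v$ gives $c_v=\beta_vu_a(\delta(b))/h$. Hence
$$Q_v=-\frac{u_a(\delta(b))}{\alpha_vh}.\tag{10}$$
In particular, $Q_v>0$ when $\delta(b)=\xi_b$. Note also that $J_v=Q_v=0$ whenever all three points $Sv,v,Tv$ are displaced along $H_v$.

(I) *Suppose that $R$ is not transitive on the orbits.* Let $\mathcal O$ be one of its cycles. Since $\langle S,T\rangle$ is transitive, the sets $S\mathcal O=T\mathcal O$ and $S^{-1}\mathcal O=T^{-1}\mathcal O$ are disjoint from $\mathcal O$. Put $\delta=\xi$ on $\mathcal O$ and $\delta=0$ elsewhere. Then all $J_v$ vanish. We have $Q_v>0$ on $S^{-1}\mathcal O$ by (10), and $Q_v=0$ elsewhere. This contradicts Lemma 7.

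(II) *Suppose that $R$ is transitive on the orbits.* Number the orbits modulo $m$ so that $R$ adds $1$. Then $T$ subtracts $k$ and $S$ subtracts $k+1$, where $1\le k\le m-2$. Reflection exchanges $S$ with $T$, and $k$ with $m-1-k$. So we may assume that $2k+1\le m$.

On $\widetilde V$, let $\vartheta(v)\in(\arg v,\arg v+\pi)$ be the direction of $f_v$. By (5), $\vartheta$ strictly increases under $T$ and under $S^{-1}$. The mean of $\vartheta(R^2v)-\vartheta(v)$ over the orbits is $2\gamma\le\pi$. Choose $a$ with $\vartheta(R^2a)-\vartheta(a)\le\pi$, and shift the numbering so that $a$ is in orbit $k-1$.

Put $v=S^{-1}a$, $b=Tv$ and $b'=S^{-1}b$. Then $v,b,Sb,Tb$ lie in the orbits $2k,k,-1,0$, respectively. Both $\vartheta(b')$ and $\vartheta(Tb)$ lie strictly between $\vartheta(a)$ and $\vartheta(R^2a)$. Therefore
$$u_a(f_{b'})<0,\qquad u_a(f_{Tb})<0.\tag{11}$$

By (4) and (5), $\beta_vu_v(f_{b'})=u_b(f_{b'})<0$. Let $\delta(b)$ be the positive multiple of $f_{b'}$ with
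$$\beta_vu_v(\delta(b))=u_b(\delta(b))=-1,$$
and extend $\delta$ to the orbit of $b$. Put $\delta=\xi$ on the orbits $0,\dots,k-1$, and $\delta=0$ on the remaining ones.

For the triples centred in the orbits $k+1,\dots,2k-1$, formula (10) gives $J=0$ and $Q>0$. In a triple centred outside the orbits $k,\dots,2k$, every point is displaced along the line of that triple, so $J=Q=0$. This leaves the triples of $v$ and $b$.

Formula (10) applies to $v$. For $b$ we have $\delta(Sb)=0$ and $\beta_bu_b(\xi_{Tb})=-1$, so $J_b=0$. Applying $u_a$ to the definition of $c_b$ gives
$$Q_b=u_a\big(\delta(b)-\beta_b\xi_{Tb}\big)/h.$$
Hence, by (11),
$$Q_v+Q_b=-\frac1h\Big(\frac{\beta_v}{\alpha_v}\,u_a(\delta(b))+\beta_b\,u_a(\xi_{Tb})\Big)>0.$$
This again contradicts Lemma 7. ∎

### 3.4. Proof of Theorem 6

By Lemmas 11 and 12, we may assume that $\gamma>\pi/2$ and that neither $S$ nor $T$ fixes every orbit. Then $g_1\ne S$, so $N_1\ge2$. Four cases cover all possibilities.

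(I) *$q\ge2$ and $qd\ge4$.* Here $s\ge5$. For $q=2$ this follows because $s\ge n-2\ge4$ and $s$ is odd. For $q=3$ it follows from $n\ge8$, and for $q\ge4$ from $s>q$. Thus $2\pi=s\varphi+q\psi\ge4\gamma_*$, so $\gamma>\gamma_*$. By Lemma 10 it suffices to show that $N_2\ge m$.

Suppose that $N_2<m$. From (8) and $\gamma>(q\psi+s\varphi)/4$ we get $4N_1>mq$. On the other hand, (7) and $\tau\le q+s-1$ give
$$mq\ge qN_2+q=sN_1+\sigma-\tau+q\ge s(N_1-1)+2.$$
These inequalities force $N_1=2$, $s=5$ and $mq=7$. This is impossible, since $2\le q<s$.

(II) *$q=1$.* Now $s=n-1$, $d=\lfloor n/2\rfloor$, $\varphi=\theta$ and $\psi=2\pi-s\theta$. By (6), $ms=k_2\sigma+l_2\tau\le sN_2$, so $N_2\ge m$. Lemma 10 applies unless $dN_1<m$.

Assume therefore that $dN_1<m\le n$. Then $N_1=2$ and $m=n=2d+1$. As $m$ is odd, (6) gives $k_1=l_1=1$. Thus $\sigma+\tau=n$, and $S$ and $T$ are inverse permutations of the orbits. So $\mathcal D$ is a cycle of length $n$ with arcs in both directions. By (7) and (8),
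$$n\gamma=4\pi+(\sigma-\tau)\theta.$$
If $(\sigma-\tau)\theta\ge\pi$, then $\gamma\ge5\pi/n\ge2\pi/d>\gamma_*$, and Lemma 10 applies. We may therefore assume that $(\sigma-\tau)\theta<\pi$.

By (2),
$$\det(E-zG)=\chi(z)-c'z^\sigma-c''z^\tau,\qquad c',c''>0.$$
Here $\chi$ is the sum over the matchings of the cycle, each edge having a positive weight times $-z$. By the Heilmann–Lieb theorem [3], such a polynomial has only real positive zeros. Its degree is $d$. The determinant is nonnegative on $[0,1]$, and vanishes at $1$ and at $1/\lambda$. Hence
$$\chi(z)=\prod_{j=1}^d(1-y_jz),\qquad0<y_j<1,$$
and $W=\chi(1/\lambda)/\chi(1)$ lies on the segment joining $\lambda^{-\sigma}$ and $\lambda^{-\tau}$. If $|\sigma-\tau|\theta<\pi$, it follows that
$$|W|\le\rho^{-s},\qquad W\text{ has an argument in }[-s\theta,0).\tag{12}$$

Otherwise $(\tau-\sigma)\theta\ge\pi$, and $\pi/2<\gamma\le3\pi/n$ gives $n=5$. Since $\theta<\pi/2$, we get $(\sigma,\tau)=(1,4)$. In this case replace $\chi$ by $\chi-c'z$. This quadratic has a positive leading coefficient, is positive on $[0,1]$, and is negative at the zeros of the old $\chi$. So it has a factorization of the same form. Now $W=\lambda^{-4}$, and (12) holds again.

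Write $W=\prod_jw_j$, where $w_j=(1-y_j/\lambda)/(1-y_j)$. Each $\lambda w_j$ lies on the ray from $1$ through $\lambda$, beyond $\lambda$. Hence
$$\log w_j=\Phi(\theta+\varepsilon_j)-\Phi(\theta)+\mathrm i\varepsilon_j,\qquad\varepsilon_j>0.$$
Let $\varepsilon$ be the mean of the $\varepsilon_j$. By (12), $d\varepsilon\ge2\pi-s\theta=\psi$. By Jensen's inequality,
$$d\big(\Phi(\theta+\varepsilon)-\Phi(\theta)\big)\le\log|W|\le s\kappa.$$
So (9) holds with $t=\theta+\varepsilon$.

(III) *$q=2$ and $d=1$.* Here $n\le5$ and $s=3$, and (1) reduces to $(1+2\operatorname{Re}\lambda)|1-\lambda|^2\ge0$. Pad the pair with zeros to order $5$. The eigenvalues of $G$ are then $0,1,\lambda,\bar\lambda$ and a real number $x$.

A set of disjoint cycles with four ascents on five vertices is a single cycle. By (2), the coefficient $|\lambda|^2x$ of $z^4$ is therefore nonpositive. Hence
$$0\le\operatorname{tr}G=1+2\operatorname{Re}\lambda+x\le1+2\operatorname{Re}\lambda.$$

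(IV) *$q=3$ and $d=1$.* Here $n\le7$ and $s\in\{4,5\}$. In these directions (1) is also the condition for membership in $\Theta_5$, by Theorem 2. So assume that $\lambda\notin\Theta_5$.

The vertices of $P_t$ form an eigenvector for $\lambda$ of a stochastic matrix, because $\lambda P_t\subset P_t$. Hence every $P_t$ has at least six vertices, and $n_0=7$. Moreover, the representation of $x_t$ must use $x_{t-6}$, since otherwise $P_{t+1}$ would have at most five vertices. Thus $\mathcal D$ contains the cycle $1\to2\to\dots\to7\to1$.

This cycle visits each orbit once, by $k$ steps $S$ and $l$ steps $T$, where
$$k+l=m,\qquad k\sigma+l\tau=6m.$$
By (6) and (8), $\gamma\min(\sigma,\tau)\le q\psi+s\varphi=2\pi$, so $\min(\sigma,\tau)\le3$. Since $\sigma,\tau\le6$, the cycle uses only one of $S,T$. That map permutes the orbits in one cycle, so its $m$th power is primitive in $\Lambda$. Therefore
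$$\{\mathbf s,\mathbf t\}=\{(6,x),(y,y')\},\qquad\gcd(6,x)=1,\quad1\le y\le3.$$

The numbers $m,N_1,N_2$ are unchanged by conjugation, so we may take $\theta<\pi$. Then $g_1=(3,1)$, and $g_2$ is $(4,1)$ or $(5,2)$. By (6),
$$N_i=|\det(g_i,\mathbf s)|+|\det(g_i,\mathbf t)|.$$
If $x\ne1$, then $x\le-1$ or $x\ge5$. Each of $|3x-6|$, $|4x-6|$, $|5x-12|$ is then at least $9$, so $N_1,N_2>m$.

If $x=1$, then $1/6<\theta/2\pi<y'/y$, and $m=6y'-y\le7$ forces $y'=1$. The second coordinates in (6) then give $N_1,N_2\ge m$.

In both cases Lemma 10 applies. This completes the proof of Theorem 6. ∎

**Corollary 1.** *Let $n\ge4$, and let $\theta$ not be a Farey direction of order $n-1$. The sets $\Gamma_n$ and $\Theta_{n-1}$ agree on the ray of argument $\theta$ if and only if $\lfloor n/(q+1)\rfloor=\lfloor(n-1)/q\rfloor$. In particular, $\Gamma_n\subsetneq\Theta_{n-1}$.*

*Proof.* We have $\lfloor n/(q+1)\rfloor\le\lfloor(n-1)/q\rfloor$, with strict inequality for $q=1$. Suppose that equality holds in (1) for some $d$. Then the quotient in (9) equals $s\kappa/\psi$ at $t=\varphi+\psi/d$. By strict convexity it is smaller at $t=\varphi+\psi/d'$ for every $d'>d$. So (1) is strict with $d'$ in place of $d$. Now compare Theorems 2 and 6. ∎

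**Remark 2.** For fixed $n\ge6$ and $\theta\to0^+$, expanding (1) shows that the boundary of $\Gamma_n$ satisfies
$$1-\rho=\theta\tan\frac{\pi}{\lfloor n/2\rfloor}+O(\theta^2).$$
For $\Theta_{n-1}$ the coefficient is $\tan(\pi/(n-1))$. Thus, to first order near $1$, a Gauss–Seidel matrix of order $n$ behaves like a nonnegative matrix of order $\lfloor n/2\rfloor$. For $n=4$ and $n=5$, Example 1 shows that the nonreal points of $\Gamma_n$ do not approach $1$ at all.

## 4. Numerical examples

**Example 2.** For $n=4$, $\theta=\pi/2$ and $\eta=0.8$, the constructions in Lemmas 4 and 5 give the Nekrasov matrix
$$A=\begin{bmatrix}1&-0.8&0&0\\-0.5&1&-0.4&0\\0&0&1&-0.8\\-0.5&0&-0.5&1\end{bmatrix}.$$
Here $h_i(A)=0.8$ for all $i$, and the eigenvalues of $C$ are $1$, $0.2$ and $1\pm0.4\,\mathrm i$. By Theorem 6, no Nekrasov matrix of order $4$ with $\eta(A)\le0.8$ gives $C$ an eigenvalue $1+y\mathrm i$ with real $|y|>0.4$. The row sums alone allow $|y|\le0.8$, and Theorem 2 allows $|y|\le0.4619$.

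**Example 3.** Table 1 gives the largest modulus in the direction $\theta=\pi/6$. The first row of values is the bound that follows from the zero column and Theorem 2. The second is the exact value.

| $n$ | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|
| $\Theta_{n-1}$ (Theorem 2) | 0.5774 | 0.7321 | 0.8135 | 0.8660 | 0.9035 | 0.9319 |
| $\Gamma_n$ (Theorem 6) | 0.2679 | 0.4569 | 0.7318 | 0.7923 | 0.8717 | 0.9079 |

Table 1. The radii of $\Theta_{n-1}$ and $\Gamma_n$ at $\theta=\pi/6$.
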